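# A Short Proof of Convergence of the Method of Gradients for a Real Symmetric Matrix

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be the Rayleigh quotient of a real symmetric matrix $A$, and let $\xi=Ax-\mu x$. Hestenes and Karush proved that the iteration $\bar x=x-\gamma\xi$ converges in direction to a characteristic vector of the lowest root present in the initial vector, provided that each step $\gamma$ is positive and lowers $\mu$ by at least a fixed positive multiple of $|\xi|^2/|x|^2$. We derive this from one use of Schwarz's inequality and a telescoping sum. The vectors themselves are shown to converge, without the original assumption that the steps are bounded. For a fixed positive step below the reciprocal of the spread of the roots, the same sum leads to the other characteristic vectors present in the initial vector, and to rates of convergence.

## I. Introduction

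For a real symmetric matrix $A$ and a vector $x\ne0$, write

$$\mu(x)=\frac{(Ax,x)}{(x,x)},\qquad \xi=Ax-\mu(x)x .$$

A step of the method of gradients replaces $x$ by $\bar x=x-\gamma\xi$. If $\xi\neq0$, its effect on the quotient is

$$\mu(x)-\mu(\bar x)=f\,t^2, \tag{1}$$

where

$$t=\frac{|\xi|}{|x|},\qquad s=\mu(\xi)-\mu(x),\qquad f=\frac{\gamma(2-\gamma s)}{1+\gamma^2t^2}. \tag{2}$$

The main theorem of Hestenes and Karush¹ (HK 4.1 and 4.2) concerns any sequence of positive steps along which $f$ has a positive lower bound. It says that $\mu$ tends to the lowest root $\lambda_1$ present in the initial vector, and that the iterates converge in direction to a corresponding characteristic vector $y_1$. If the steps are also bounded, the iterates themselves converge.

The difficulty is that every characteristic vector is a critical point of $\mu$, so the decrease of $\mu$ does not identify the limit. We follow instead the squared cosine $c$ of the angle between $x$ and $y_1$, and show that every step, of whatever length, satisfies

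$$c(\bar x)\ \ge\ c(x)\,\bigl[1+f\cdot(\mu(x)-\lambda_1)\bigr].$$

Since $c\le1$, the errors $\mu-\lambda_1$ must have a finite sum. Sections II and III contain the whole proof. Section IV checks the hypothesis for the fixed and the optimum step. Sections V and VI use the same finite sum to obtain the remaining characteristic vectors (HK 5.2 and 10.1) and the rates, for a small fixed step.

The angle has been used as a measure of progress before. For the optimum step, Knyazev and Skorokhodov² found the sharp contraction factor of its tangent, which we do not recover. Alimisis and Vandereycken³ estimate the distance to the minimizer for suitably short geodesic steps, using convexity-like properties of $\mu$. Constant steps have recently been treated again by Lu, Diakonikolas, and Wang.⁴ Summing the successive gains in distance to a solution is a standard device of convex optimization. The contribution here is the displayed inequality, whose coefficient is exactly the $f$ of eq (1), so that this device applies under the full hypothesis of Hestenes and Karush. We know of no earlier statement of it.

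> ¹ M. R. Hestenes and W. Karush, A method of gradients for the calculation of the characteristic roots and vectors of a real symmetric matrix, J. Research NBS **47**, 45–61 (1951). "HK 4.1" means theorem 4.1 of that paper. None of its results is assumed here.
>
> ² A. V. Knyazev and A. L. Skorokhodov, Linear Algebra Appl. **154–156**, 245–257 (1991). See also theorem 1.3.1 and the supplement to chapter 1 of Knyazev's 1986 monograph, translated as arXiv:2612.00465.
>
> ³ F. Alimisis and B. Vandereycken, Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent, arXiv:2209.03480.
>
> ⁴ Q. Lu, J. Diakonikolas, and P. Wang, Parameter-free Riemannian gradient methods for computing both extremal eigenvectors, arXiv:2612.34026, appendix A. Our account of this work and of that in footnote 2 rests on their stated results.

## II. Properties of the Rayleigh Quotient

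Fix an initial vector $x_0\neq0$ that is not characteristic. Its nonzero projections on the characteristic subspaces of $A$, once normalized, are orthonormal vectors $y_1,\dots,y_r$, $r\ge2$, with

$$Ay_j=\lambda_jy_j,\qquad \lambda_1<\dots<\lambda_r,\qquad (x_0,y_j)>0 .$$

Their span $\mathcal A$ is invariant under $A$, and every vector below lies in $\mathcal A$. For $x\ne0$ put

$$e=e(x)=\mu(x)-\lambda_1,\qquad c=c(x)=\frac{(x,y_1)^2}{|x|^2}.$$

The number $e$ is a weighted mean of the numbers $\lambda_j-\lambda_1$, the first of which has weight $c$. Hence, with $g=\lambda_2-\lambda_1$,

$$e\ \ge\ g(1-c)\ \ge\ 0. \tag{3}$$

The definition of $\xi$ gives $(x,\xi)=0$, $(Ax,\xi)=|\xi|^2$, and $(\xi,y_1)=-e\,(x,y_1)$. Therefore

$$(\bar x,y_1)=(1+\gamma e)(x,y_1),\qquad |\bar x|^2=(1+\gamma^2t^2)|x|^2 . \tag{4}$$

The same relations give $(A\bar x,\bar x)-\mu(x)|\bar x|^2=-\gamma(2-\gamma s)|\xi|^2$, and so eq (1).

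## III. The General Gradient Method

**Lemma 3.1.** *If $\xi\ne0$, then for every real $\gamma$,*

$$c(\bar x)\ge c(x)\,(1+fe).$$

The operator $B=A-\lambda_1I$ is positive semidefinite on $\mathcal A$, so Schwarz's inequality gives $(Bx,\xi)^2\le(Bx,x)(B\xi,\xi)$. After division by $|x|^2|\xi|^2$ this reads

$$t^2\le e(e+s). \tag{5}$$

Hence

$$(1+\gamma e)^2=1+\gamma^2e(e+s)+e\gamma(2-\gamma s)\ \ge\ (1+\gamma^2t^2)(1+fe),$$

and the lemma follows from eq (4). ∎

Now let $x_{i+1}=x_i-\gamma_i\xi_i$, where the subscript $i$ marks quantities formed at the $i$th step. The process stops if $\xi_i=0$, and its last term is then called its limit.

**Theorem 3.1.** *Suppose that $\gamma_i>0$ and $f_i\ge K>0$ at every step. Then*

$$\mu(x_i)\to\lambda_1,\qquad \frac{x_i}{|x_i|}\to y_1,\qquad x_i\to Ly_1\quad\text{with }0<L<\infty .$$

*Moreover, $\sum e_i<\infty$ and the $\gamma_i$ are bounded.*

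By eq (4),

$$(x_i,y_1)=(x_0,y_1)\prod_{k<i}(1+\gamma_ke_k)>0. \tag{6}$$

If the process stops, its last vector is characteristic, so by (6) it is a positive multiple of $y_1$, and we are done.

Otherwise, the lemma shows that $c_i$ increases and that $c_{i+1}-c_i\ge Kc_0e_i$. Since $c_i\le1$,

$$\sum_i e_i\le\frac{1-c_0}{Kc_0}. \tag{7}$$

Thus $e_i\to0$, and $c_i\to1$ by (3). In view of the sign in (6), this gives the first two limits. If the $\gamma_i$ are bounded, the product (6) converges by (7), which gives the third. This is all of HK 4.1 and 4.2.

It remains to see that boundedness is automatic. As $x$ and $\xi$ are orthogonal, Bessel's inequality gives $c(x)+c(\xi)\le1$. Applying (3) to $\xi_i$, we get $e_i+s_i\ge gc_i$, so that $\liminf s_i\ge g$. But $\gamma_i>0$ and $f_i>0$ force $\gamma_is_i<2$. Hence $\limsup\gamma_i\le2/g$. ∎

## IV. The Methods of Fixed and Optimum α

Put $M=\lambda_r-\lambda_1$. This is at most the spread of all the roots of $A$, so the conditions below are implied by the corresponding ones stated with the full spread.

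**Theorem 4.1** (HK 5.1 and 7.1). *The conclusions of theorem 3.1 hold for a constant step $\gamma=\alpha$ with $0<\alpha<2/M$, and for the optimum step $\gamma=2/(s+\sqrt{s^2+4t^2})$.*

We have $|s|\le M$, and $t\le M$ by (5). For the constant step it follows that

$$f\ge\frac{\alpha(2-\alpha M)}{1+\alpha^2M^2}>0 .$$

The optimum step is the positive solution of $t^2\gamma^2+s\gamma=1$. For it, $2-\gamma s=1+\gamma^2t^2$, so $f=\gamma\ge 2/((1+\sqrt5)M)$. ∎

Replacing $A$ by $-A$ gives the corresponding results for $\lambda_r$ and $y_r$.

## V. Extension to the Remaining Characteristic Vectors

In this section and the next the step is a constant $\alpha$ with $0<\alpha<1/M$. Put

$$a_j=a_j(i)=(x_i,y_j),\qquad \delta_j=1-\alpha(\lambda_j-\lambda_1),$$

so that $1=\delta_1>\dots>\delta_r>0$. We write $b\sim b'$ when $b/b'\to1$ as $i\to\infty$.

The $i$th step multiplies $a_j$ by $\delta_j+\alpha e_i=\delta_j(1+\alpha e_i/\delta_j)$. All the $a_j$ therefore stay positive, and the process never stops. Since $\sum e_i<\infty$,

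$$a_j(i)\sim L_j\,\delta_j^{\,i},\qquad 0<L_j<\infty. \tag{8}$$

In particular, $a_m/a_j\to0$ when $m>j$.

For $x=x_i$, let $z_1,\dots,z_r$ be obtained from $x,Ax,\dots,A^{r-1}x$ by Gram–Schmidt orthogonalization without normalization. Thus $z_1=x$ and $z_2=\xi$. These are the vectors of Lanczos,⁵ which Hestenes and Karush define by a three-term recursion. Let

$$q_1=1,\qquad q_j(\lambda)=(\lambda-\lambda_1)\cdots(\lambda-\lambda_{j-1}).$$

**Theorem 5.1** (HK 5.2 and 10.1).⁶ *For a constant step $0<\alpha<1/M$ and for $j=1,\dots,r$,*

$$\frac{z_j}{q_j(\lambda_j)\,a_j}\to y_j .$$

*In particular, $z_j/|z_j|\to y_j$ and $\mu(z_j)\to\lambda_j$.*

The vectors

$$w_j=\frac{q_j(A)x}{q_j(\lambda_j)a_j}=y_j+\sum_{m>j}\frac{q_j(\lambda_m)\,a_m}{q_j(\lambda_j)\,a_j}\,y_m \tag{9}$$

form a basis of $\mathcal A$, and $w_j\to y_j$ by (8). Since $q_j$ is monic of degree $j-1$, the vectors $x,\dots,A^{r-1}x$ are also independent, and orthogonalizing $w_1,\dots,w_r$ produces exactly the vectors $z_j/(q_j(\lambda_j)a_j)$. Orthogonalization is continuous on the set of bases and leaves $y_1,\dots,y_r$ unchanged. This proves the first limit, and the others follow because $q_j(\lambda_j)a_j>0$. ∎

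The use of a triangular change of basis followed by continuity of orthogonalization is borrowed from Wilkinson's proof of convergence of the QR algorithm.⁷

> ⁵ C. Lanczos, J. Research NBS **45**, 255–282 (1950). The recursion is $z_{j+1}=Az_j-\mu(z_j)z_j-(|z_j|^2/|z_{j-1}|^2)z_{j-1}$, with the last term absent for $j=1$. Our vectors satisfy it, since $z_{j+1}$ is $Az_j$ minus its projections on $z_1,\dots,z_j$, and $(Az_j,z_k)=(z_j,Az_k)$ equals $|z_j|^2$ for $k=j-1$ and $0$ for $k<j-1$.
>
> ⁶ The copy available to us lacks the passage containing the conclusion of HK 10.1 and the statement of its corollary. We take the conclusion from the sentence that announces it and from its later uses.
>
> ⁷ J. H. Wilkinson, Convergence of the LR, QR, and related algorithms, Computer J. **8**, 77–84 (1965). For Krylov methods started from a late power iterate, see also A. Sidi, Krylov subspace methods for eigenvalues with special properties and their analysis for normal matrices, Linear Algebra Appl. **280** (1998).

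## VI. Rate of Convergence for Fixed α

Put $\varepsilon_0=\varepsilon_r=0$ and

$$\varepsilon_k=\frac{q_k(\lambda_{k+1})\,a_{k+1}}{q_k(\lambda_k)\,a_k},\qquad 1\le k<r .$$

By (8), each of the latter is asymptotic to a positive multiple of $(\delta_{k+1}/\delta_k)^i$. Terms containing $\varepsilon_0$ or $\varepsilon_r$ are to be omitted below.

**Theorem 6.1.** *For a constant step $0<\alpha<1/M$ and for $j=1,\dots,r$,*

$$\left|\frac{z_j}{|z_j|}-y_j\right|^2\sim\varepsilon_{j-1}^2+\varepsilon_j^2,$$

$$\mu(z_j)-\lambda_j=(\lambda_{j+1}-\lambda_j)\varepsilon_j^2-(\lambda_j-\lambda_{j-1})\varepsilon_{j-1}^2+o(\varepsilon_{j-1}^2+\varepsilon_j^2).$$

Write $u=z_j/|z_j|=\sum_k\zeta_ky_k$, so that $\zeta_j\to1$. We also have $u=\sum_{k\le j}b_kw_k$. Since $u\to y_j$ and $w_k\to y_k$, the coefficient $b_j$ tends to 1 and the others tend to 0. By (8) and (9),

$$\zeta_m\,\frac{a_j}{a_m}\to\frac{q_j(\lambda_m)}{q_j(\lambda_j)},\qquad m>j .$$

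Thus, if $j<r$, we have $\zeta_{j+1}\sim\varepsilon_j$, and $\zeta_m=o(\varepsilon_j)$ for $m>j+1$.

For $k<j$, let $\ell_k$ be the polynomial of degree $j-2$ that equals 1 at $\lambda_k$ and vanishes at the rest of $\lambda_1,\dots,\lambda_{j-1}$. Since $u$ is orthogonal to $\ell_k(A)x$,

$$\zeta_k\,\frac{a_k}{a_j}=-\sum_{m\ge j}\ell_k(\lambda_m)\frac{a_m}{a_j}\,\zeta_m\ \to\ -\ell_k(\lambda_j).$$

Here $\ell_{j-1}=q_{j-1}/q_{j-1}(\lambda_{j-1})$. Thus, if $j>1$, we have $\zeta_{j-1}\sim-\varepsilon_{j-1}$, and $\zeta_k=o(\varepsilon_{j-1})$ for $k<j-1$.

Both assertions follow on substitution in

$$|u-y_j|^2=\frac{2}{1+\zeta_j}\sum_{k\ne j}\zeta_k^2,\qquad \mu(u)-\lambda_j=\sum_{k\ne j}(\lambda_k-\lambda_j)\zeta_k^2 .\qquad∎$$

The rates in HK 6.1–6.3, 11.1, and 11.2 can now be read off. For $j=1$, the error $e_i$ is asymptotic to a positive multiple of $\delta_2^{2i}$. Hence $L-a_1(i)=\alpha\sum_{k\ge i}e_ka_1(k)=O(\delta_2^{2i})$, and (8) gives $|x_i-Ly_1|\sim L_2\delta_2^{\,i}$.

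For $j\ge2$, put $\delta_{r+1}=0$ and $\kappa=\max(\delta_j/\delta_{j-1},\,\delta_{j+1}/\delta_j)$. Then $|u-y_j|$ is asymptotic to a positive multiple of $\kappa^i$, and $(\mu(z_j)-\lambda_j)/\kappa^{2i}$ has a finite limit. This limit is negative if $\delta_j^2>\delta_{j-1}\delta_{j+1}$ and positive if $\delta_j^2<\delta_{j-1}\delta_{j+1}$. In either of these cases $\mu(z_j)$ is eventually monotonic.

## VII. Comparison of Proofs

The original proof of the main theorem has five stages:

1. The quotient decreases to a limit.
2. The normalized gradients tend to zero.
3. An expansion in all the characteristic vectors shows that the limit is some root $\lambda_l$.
4. A comparison of two coefficients excludes $l>1$ by contradiction.
5. A separate series, $\sum\gamma_i^2t_i^2$, controls the lengths.

For the optimum step, a further argument with subsequences bounds the $\gamma_i$. The last paragraph of section III is a direct form of that argument, valid for all admissible steps.

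In section III, the single estimate (7) proves convergence, identifies the limit, and makes the product (6) converge. Only one coordinate of $x_i$ is followed. The other critical points never enter, and neither the monotonicity of $\mu$ nor compactness is needed.

For a constant step $\alpha<2/M$ alone there is another short route: one regards the iteration as a shifted power method and notes that each ratio $|a_j/a_1|$, $j>1$, contracts. This does not extend to the general theorem, because a long admissible step can enlarge some of these ratios. The results cited in footnotes 2–4 likewise concern particular kinds of step. Lemma 3.1 treats all steps at once.

## VIII. Concluding Remarks

Lemma 3.1 also shows how far the hypothesis on $f$ can be weakened. *For an infinite sequence with $\gamma_i>0$ and $f_i>0$, we have $x_i/|x_i|\to y_1$ if and only if $\sum f_i=\infty$.*

Indeed, the lemma gives $\sum f_ie_i<\infty$, and $e_i$ decreases by (1). If $\sum f_i=\infty$, it follows that $e_i\to0$, and (3) and (6) apply as before. Conversely, every $e_i$ is positive, and (1) and (5) give $e_{i+1}\ge(1-Mf_i)e_i$. If $\sum f_i<\infty$, these factors are positive from some index on and have a positive product from there, so $e_i$ does not tend to zero.

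Finally, in the borderline case $\delta_j^2=\delta_{j-1}\delta_{j+1}$, Hestenes and Karush thought it likely that $(\mu(z_j)-\lambda_j)\,a_{j-1}^2/a_j^2$ tends to zero (see the remark after their corollary to HK 11.1). It need not. Take

$$A=\operatorname{diag}(0,2,3),\qquad x_0=(1,1,1),\qquad \alpha=\tfrac14,\qquad j=2,$$

so that $(\delta_1,\delta_2,\delta_3)=(1,\frac12,\frac14)$. By theorem 6.1 the limit is $\frac94R^2-2$, where $R=\lim a_1a_3/a_2^2$ exists by (8). The quotient $a_1a_3/a_2^2$ starts at 1, and the $i$th step multiplies it by

$$\frac{(1+h)(\frac14+h)}{(\frac12+h)^2}\ge1,\qquad h=\alpha e_i .$$

Hence $R\ge1$, and the limit is at least $\frac14$.
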